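# Analytic functions that keep quasi-Newton trust region methods in a small subspace

Claude

*Autonomous unpublished manuscript*

**Abstract** Subspace implementations of quasi-Newton trust region methods work in the span of the computed gradients, and they save work only while this span is small. This paper asks for which objective functions the span stops growing. Let $f$ be a nonconstant real analytic function on $\Re^n$, and let $r$ be the largest dimension that the span can reach when arbitrary steps in it are allowed. It is shown that $r$ is the least order for which $f$ is a spectral function, in the sense of a Hoffman–Wielandt inequality. If $f$ also has a nonempty bounded level set, then its Hessian has at most $(7r)^{r^2+r+1}$ distinct eigenvalues at every point, whatever $n$ is. Under the same assumptions the functions with $r\le 3$ are classified, and the sharp numbers of eigenvalues for $r=1,2,3$ are $2,8,12$. No bound in terms of $r$ holds for $C^\infty$ convex functions.

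**Mathematics Subject Classification** 65K05 · 90C53 · 53C40

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x), \tag{1}$$

where $f$ is real analytic and not constant. Write $g=\nabla f$, $H=\nabla^2 f$ and $g_k=g(x_k)$. A quasi-Newton trust region method takes its trial step from the subproblem

$$\min_{\|s\|\le\Delta_k}\; g_k^Ts+\tfrac12 s^TB_ks . \tag{2}$$

Wang and Yuan [18] proved that the step lies in $\mathcal G_k=\mathrm{Span}\{g_1,\dots,g_k\}$ when $B_1=\sigma I$, $\sigma>0$, and the update is PSB or belongs to the Broyden family. Their algorithms store a basis and solve Eq. (2) approximately in it. Siegel [15] and Gill and Leonard [6] had done the same for line search methods. If only accepted steps are counted, all these methods are instances of the following scheme.

**Algorithm 1** (A Model Subspace Algorithm)

Step 1. Given $x_1\in\Re^n$, set $k:=1$.

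Step 2. Compute $g_k$ and $\mathcal G_k$.

Step 3. Choose $s_k\in\mathcal G_k$. Set $x_{k+1}=x_k+s_k$, $k:=k+1$, and go to Step 2.

The saving depends on $\dim\mathcal G_k\ll n$, which is reported in [6,18] as an experimental fact. For which functions does the subspace stop growing at a dimension $r<n$, and not merely from exceptional starting points?

For a strictly convex quadratic the answer is classical: $r$ is the number of distinct eigenvalues of the Hessian. For other functions the Hessians at different points need not commute, and the Krylov argument does not apply. We prove three results.

1. The dimension is bounded by $m$ in all runs from a set of starting points of positive measure if and only if $f$ is a spectral function of order at most $m$ (Theorem 2.1).
2. If $f$ has a nonempty bounded level set, the number of distinct eigenvalues of $H(x)$ is bounded in terms of $r$ alone (Theorem 3.1). This is the main result.
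3. Under the same assumption, the functions with $r\le3$ are classified and the sharp bounds are found (Theorem 4.1).

The closest earlier work is by Mudrik, Kaminer and Khargonekar [12]. For analytic $f$ they show that the reachable dimension is constant outside a null set, and that it is smaller than $n$ only if the Hessian has an invariant subspace along a reachable slice. Our Lemmas 2.1 and 2.2 are versions of these facts. Lewis [10] and Bùi, Bùi and Clason [5] study spectral functions with the spectral structure given in advance, whereas we derive that structure from the dimension bound.

Our tools come from geometry. The subspaces play the role of the generalized sections of Gorodski, Olmos and Tojeiro [8], although no group action on $\Re^n$ is given here. The involutions in Sect. 3 are the nice involutions of Gorodski and Lytchak [7]. The constancy in Lemma 3.2 is known for equidistant foliations [3]. Theorem 3.1 rests on Münzner's bound for isoparametric hypersurfaces [13]. We know of no earlier bound of its kind for general $r$.

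The next section derives the spectral structure, and Sect. 3 proves the eigenvalue bound. The classification and some examples follow in Sect. 4. All statements refer to exact arithmetic.

## 2 Subspace properties of the objective function

An affine subspace, or *flat*, $x+V$ is *invariant* if $g(y)\in V$ for all $y\in x+V$. Intersections of invariant flats through $x$ are invariant, so there is a smallest one, $S(x)=x+V(x)$. Put $d(x)=\dim V(x)$. We call $r=\max_x d(x)$ the *grade* of $f$.

**Lemma 2.1** *In Algorithm 1, $\mathcal G_k\subset V(x_1)$ for all $k$. If $g_1\ne0$ and each $s_k$, given the past, has a probability density on $\mathcal G_k$, then almost surely $\dim\mathcal G_k=\min\{k,d(x_1)\}$ for all $k$.*

*Proof* The first claim follows by induction. If $\mathcal G_k\ne V(x_1)$, then $x_1+\mathcal G_k$ is not invariant. The component of $g$ orthogonal to $\mathcal G_k$ is then a nonzero analytic map on this flat, so it vanishes only on a null set. Hence $g_{k+1}\notin\mathcal G_k$ almost surely. □

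For any positive tolerance, the approximate solutions of Eq. (2) in $\mathcal G_k$ form a set with nonempty interior. Thus $d(x_1)$ is the exact worst case for Algorithm 2 of [18], when no gradient is rejected and the run is not stopped.

**Lemma 2.2** *There are analytic vector fields $X_1=g,X_2,\dots,X_r$, where each $X_j$ with $j>1$ equals $(DX_a)X_b$ for some $a,b<j$, with the following property. The open set $\Omega$ on which they are independent has full measure, and they span $V(x)$ for $x\in\Omega$.*

*Proof* Call a field $X$ admissible if $X(x)\in V(x)$ for all $x$. Such a field maps $S(x)$ into $V(x)$, because $V(y)\subset V(x)$ for $y\in S(x)$. Hence $(DX)Y$ is admissible whenever $X$ and $Y$ are.

Start with $g$, and adjoin fields $(DX_a)X_b$ as long as the enlarged list is independent at some point. Let $X_1,\dots,X_m$ be the final list. By analyticity it is independent on an open set $\Omega$ of full measure. Let $W(x)$ be its span and $\Pi(x)$ the orthogonal projector onto $W(x)$.

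By maximality, $(I-\Pi)(DX_a)w=0$ for $w\in W$. Differentiating $(I-\Pi)X_a=0$ along $w$ gives $(D\Pi[w])\Pi=0$. By symmetry, $D\Pi[w]=(D\Pi[w])\Pi+\Pi D\Pi[w]=0$. So for $w\in W(x)$, $\Pi$ is constant along the solution of $y'=\Pi(y)w$, $y(0)=x$, and this solution is $x+tw$.

Therefore $g(x+tw)\in W(x)$ for small $t$, and for all $t$ by analyticity. This proves $V=W$ on $\Omega$. A limit of invariant $m$-flats is invariant, so $d\le m$ everywhere, and $m=r$. □

By an *embedding* we mean a map $\varphi(u)=c+Z_\varphi u$ into $\Re^n$ with $Z_\varphi^TZ_\varphi=I$. The next lemma uses Kato's transport of subspaces [9].

**Lemma 2.3** *Let $x(t)+V_t$, $0\le t\le1$, be a smooth family of invariant $r$-flats, and let $\varphi_0$ be an embedding onto the first of them. There is a smooth family of embeddings $\varphi_t$ onto $x(t)+V_t$ such that $\partial_t\varphi_t(u)\perp V_t$ for all $u$. Moreover $f\circ\varphi_t=f\circ\varphi_0$, and $u(t)=\varphi_t^{-1}(x(t))$ satisfies $u'=Z_{\varphi_t}^Tx'$.*

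*Proof* Let $\Pi(t)$ be the projector onto $V_t$. Solve $Z'=(\Pi'\Pi-\Pi\Pi')Z$ and $u'=Z^Tx'$ with the initial values given by $\varphi_0$. Then $Z(t)$ is an orthonormal basis of $V_t$, and $Z^TZ'=0$. Put $\varphi_t(v)=x(t)+Z(t)(v-u(t))$. We have $Z^T\partial_t\varphi_t(v)=0$. Since $g(\varphi_t(v))\in V_t$, the value $f(\varphi_t(v))$ does not depend on $t$. □

We say that $f$ is a *spectral function of order $m$* if there are a function $h$ on $\Re^m$, a closed group $K$ of isometries preserving $h$, and a set $\Phi$ of embeddings of $\Re^m$ whose images cover $\Re^n$, such that

$$f\circ\varphi=h,\qquad \|\varphi(u)-\psi(v)\|\ge \operatorname{dist}(u,Kv)\qquad(\varphi,\psi\in\Phi,\ u,v\in\Re^m). \tag{3}$$

For a function of the eigenvalues of a symmetric matrix, $\Phi$ consists of the maps $u\mapsto U\,\mathrm{Diag}(u)\,U^T$ and $K$ is the permutation group. Eq. (3) is then the Hoffman–Wielandt inequality.

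We now construct such data from $f$. Fix an embedding $\varphi_*$ onto $S(x_*)$ for some $x_*\in\Omega$, and put $h=f\circ\varphi_*$. Consider the closed set of all embeddings $\varphi$ of $\Re^r$ with invariant image and $f\circ\varphi=h$. Let $\Phi$ be the connected component of $\varphi_*$ in this set. The isometries preserving $h$ permute the components by composition. Let $K$ be the closed subgroup that preserves $\Phi$. Two elements of $\Phi$ with the same image differ by an element of $K$.

Let $X_j^h$ be the fields built from $\nabla h$ by the recursion of Lemma 2.2, and let $\delta=\det(X_1^h,\dots,X_r^h)$. By induction,

$$g(\varphi(u))=Z_\varphi\nabla h(u),\qquad X_j(\varphi(u))=Z_\varphi X_j^h(u)\qquad(\varphi\in\Phi). \tag{4}$$

Thus $\varphi(u)\in\Omega$ if and only if $\delta(u)\neq0$. We call such points $u$ *regular*. They form a dense open $K$-invariant set.

**Theorem 2.1** *Let $f$ be real analytic and not constant. Then $h,K,\Phi$ make $f$ a spectral function of order $r$. For each $m$, the following are equivalent:*

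*(a) $d(x)\le m$ on a set of positive measure;*

*(b) $r\le m$;*

*(c) $f$ is a spectral function of order at most $m$.*

*Proof* Let $\varphi\in\Phi$, let $u$ be regular, and let $y\in\Re^n$. Put $x(t)=(1-t)\varphi(u)+ty$. The vector $X_1\wedge\dots\wedge X_r$ at $x(t)$ is analytic in $t$ and is nonzero at $t=0$. Near each zero $t_0$, divide it by the highest possible power of $t-t_0$. This extends $V(x(t))$ from $\{t:x(t)\in\Omega\}$ to an analytic curve $V_t$ of $r$-dimensional subspaces. The flats $x(t)+V_t$ are invariant by continuity.

Lemma 2.3 now gives $\varphi_1\in\Phi$ and $u_1$ such that
$$\varphi_1(u_1)=y,\qquad \|u-u_1\|\le\|\varphi(u)-y\|.$$
In particular, the images cover $\Re^n$. If $y=\psi(v)$ with $v$ regular, then $\psi$ and $\varphi_1$ both have the image $S(y)$, so $u_1\in Kv$. This proves Eq. (3) for regular $u,v$, and continuity gives it for all $u,v$. Hence (b) implies (c). Lemma 2.2 shows that (a) and (b) are equivalent.

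Suppose that (c) holds with some data $h,K,\Phi$, and let $x=\varphi(u)$. By Eq. (3), every $y$ satisfies $f(y)=h(v)$ for some $v$ with $\|v-u\|\le\|y-x\|$. Therefore $\|g(x)\|\le\|\nabla h(u)\|=\|Z_\varphi^Tg(x)\|$, which means that $g(x)$ is in the range of $Z_\varphi$. So the images are invariant flats, and (b) follows. □

By Eq. (4), every run of Algorithm 1 on $f$ is an isometric copy of a run on the single function $h$ of $r$ variables.

## 3 The eigenvalues of the Hessian

From now on we assume that

$$\{x: f(x)\le c\}\ \text{is nonempty and bounded for some } c. \tag{5}$$

The same is then true of $h$. Hence $K$ is compact and fixes a point, which we take as the origin of $\Re^r$. Let $K^0$ be the identity component of $K$, and $\mathfrak k$ its Lie algebra of skew matrices. Let $K_y$ be the stabilizer of $y$, and put $\nu_y=(\mathfrak ky)^\perp$. If $u$ is regular, then $K_u$ fixes the basis $X_j^h(u)$, so $K_u=\{I\}$.

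A *normal pair* $(u,v)$ consists of a regular point $u$ and a vector $v\in\nu_u$. By skew symmetry, $v\in\nu_{u+tv}$ for all $t$. Taking the point nearest to $y$ on a regular orbit, we see that

$$\text{for every } y \text{ there is } a\in\nu_y \text{ such that } y+a \text{ is regular.} \tag{6}$$

So $K_y$ acts faithfully on $\nu_y$, and every point lies on the line $u+tv$ of some normal pair.

We use elementary properties of semialgebraic sets [2] and the following published results.

**(F1)** (Slice theorem [4].) There are finitely many orbit types, and they are semialgebraic submanifolds. Near $y$, the type of $y$ is swept out under $K^0$ by the points $y+b$ with $b\in\nu_y$ fixed by $K_y$.

**(F2)** (Münzner [13], Terng [16]; see [1,14].) A connected submanifold of Euclidean space is *isoparametric* if its normal bundle is flat and the shape operators of parallel normal fields have constant eigenvalues. It is then an open part of a complete one. Its focal points in each normal space form the mirrors of a finite crystallographic reflection group. In particular, at most six of these hyperplanes contain a given flat of codimension two.

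**(F3)** (Milnor [11].) A subset of $\Re^m$ defined by equations of degree at most two has at most $2\cdot3^{m-1}$ connected components.

Tangent vectors to $\Phi$ are affine maps $\xi:\Re^r\to\Re^n$, and we write $\xi'$ for the linear part. Let $N_\varphi$ be the orthogonal complement of the range of $Z_\varphi$.

**Lemma 3.1** *$\Phi$ is a smooth manifold with tangent space $\{Z_\varphi X:X\in\mathfrak k\}\oplus\Xi_\varphi$, where $\Xi_\varphi$ consists of the tangent vectors with values in $N_\varphi$. The linear map*
$$J_\varphi(y):\Xi_\varphi\to N_\varphi,\qquad \xi\mapsto\xi(y),$$
*is bijective when $y$ is regular.*

*Proof* Let $u$ be regular and $x=\varphi(u)$. For small $e\in N_\varphi$, apply Lemma 2.3 to the flats $S(x+te)$. This gives $\varphi_e\in\Phi$ with image $S(x+e)$, depending smoothly on $e$. Its derivative at $0$ in a direction $e$ takes values in $N_\varphi$ and maps $u$ to $e$. Hence $(e,\gamma)\mapsto\varphi_e\circ\gamma$, $\gamma\in K$, is an immersion at $(0,I)$.

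If $\psi\in\Phi$ is near $\varphi$, its image meets $x+N_\varphi$ in a point $x+e\in\Omega$ near $x$. So $\psi=\varphi_e\circ\gamma$ with $\gamma$ near $I$, and the immersion is a chart. □

For a normal pair $(u,v)$, define a linear map $A$ on $N_\varphi$ by $A\,\xi(u)=\xi'v$, $\xi\in\Xi_\varphi$. Then

$$J_\varphi(u+tv)=(I+tA)J_\varphi(u). \tag{7}$$

**Lemma 3.2**

*(i) $A$ is symmetric, and its eigenvalues and their multiplicities do not depend on $\varphi$. The number $m(y)=\dim\ker J_\varphi(y)$ does not depend on $\varphi$ and is $K$-invariant.*

*(ii) If $v=\nabla h(u)$, then $A$ is the restriction of $H(\varphi(u))$ to $N_\varphi$.*

*(iii) If $m(y)>0$, then $K_y\ne\{I\}$.*

*Proof* (i) The map $\psi\mapsto\psi(u)$ is an immersion of $\Phi$, and $Z_\psi v$ is a normal field along it. The map $-A$ is the shape operator of this field restricted to $N_\varphi$, so $A$ is symmetric. By Eq. (7), its eigenvalues lie in the countable set
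$$\{0\}\cup\{-1/t:\delta(u+tv)=0\}.$$
The ordered eigenvalues are continuous on the connected set $\Phi$, so they are constant. By Eqs. (6) and (7), $m(y)$ does not depend on $\varphi$. Replacing $\varphi$ by $\varphi\circ\gamma$ gives its $K$-invariance.

(ii) We have $\nabla h(u)\in\nu_u$, since $K$ preserves $h$. Differentiating $g(\varphi(u))=Z_\varphi\nabla h(u)$ along $\xi$ gives $H\xi(u)=\xi'\nabla h(u)$.

(iii) Suppose that $K_y=\{I\}$. By Eq. (6), we can write $y=u+v$ with $(u,v)$ a normal pair and $v$ arbitrarily small. The orbits near $y$ are free, so they have tubular neighbourhoods of a uniform size. Hence $u$ is the point of $Ku$ nearest to $u+2v$. By Eq. (3), the function $\psi\mapsto\|\psi(u)-\varphi(u+2v)\|^2$ is minimized at $\psi=\varphi$. The second order necessary condition gives $I+2A\succeq0$. So $I+A$ is nonsingular, and $m(y)=0$. □

Fix $\varphi$ and bases of $\Xi_\varphi$ and $N_\varphi$, and put
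$$q(y)=\det J_\varphi(y),\qquad \mathcal D=\{y:q(y)=0\}.$$
Then $q$ is a nonzero polynomial and $\mathcal D$ is $K$-invariant. The distinct nonzero eigenvalues of $A$ correspond to the points of $\mathcal D$ on the line $u+tv$. Our task is to count these points.

Call $y$ a *wall point* if, near $y$, the orbit type of $y$ is a hypersurface contained in $\mathcal D$. By Lemma 3.2(iii), the other points of $\mathcal D$ form a semialgebraic set of dimension at most $r-2$.

At a wall point, $K_y$ acts faithfully on $\nu_y$ and fixes a hyperplane of it. So $K_y=\{I,w\}$ for an involution $w$. By (F1), the hypersurface is locally swept out under $K^0$ by the fixed space $\mathrm{Fix}(w)$. Its tangent space at $z\in\mathrm{Fix}(w)$ near $y$ is $\mathfrak kz+\mathrm{Fix}(w)$.

The set $K^0\mathrm{Fix}(w)$ is the analytic image of a connected manifold. Hence the real polynomials vanishing on it form a prime ideal. This ideal contains $q$ and has a zero set of dimension $r-1$, so it is generated by an irreducible factor $P_w$ of $q$. We call $P_w$, taken up to a scalar, a *wall*. Each wall is $K^0$-invariant, and $K$ permutes the walls.

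We have $P_w\circ w=\pm P_w$. With the plus sign, $\nabla P_w$ would be both tangent and normal to $\mathrm{Fix}(w)$ there. It would then vanish on $K^0\mathrm{Fix}(w)$, which is impossible by degree. Therefore

$$P_w\circ w=-P_w. \tag{8}$$

Let $p$ be the product of the distinct walls, so that $p$ divides $q$.

**Lemma 3.3** *The set of points at which $p$ vanishes to order at least seven has dimension at most $r-3$.*

*Proof* We first show that $p$ is harmonic, as in the classical case of finite reflection groups. A $K^0$-invariant polynomial that changes sign under $w$ vanishes on $K^0\mathrm{Fix}(w)$, so it is divisible by $P_w$. The polynomial $p/P_w$ is not divisible by $P_w$, and $w$ maps it to plus or minus itself. Hence it is $w$-invariant, and $p\circ w=-p$ by Eq. (8). The Laplacian of $p$ is also $K^0$-invariant and changes sign under each $w$. It is therefore divisible by $p$, and so it is zero.

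Suppose that the lemma is false. Then there is a submanifold $\Sigma$ of dimension $r-2$ on which the orbit type is constant and $p$ has a constant order $\ell\ge7$. Fix $y\in\Sigma$. Let $p_y$ and $q_y$ be the lowest nonzero homogeneous terms in the Taylor expansions of $p$ and $q$ at $y$.

The derivatives of $p$ of order $\ell-1$ vanish on $\Sigma$. Hence $p_y$ depends only on the component in the plane $E=(T_y\Sigma)^\perp$. Being harmonic, it vanishes on exactly $\ell$ lines of $E$. Since $p$ is $K^0$-invariant, the derivatives of $p_y$ along $\mathfrak ky$ vanish, and so $E\subset\nu_y$.

The identity component of $K_y$ preserves $p_y$, so it fixes $E$ pointwise. By (F1) it also fixes $T_y\Sigma\cap\nu_y$. It thus fixes all of $\nu_y$, and therefore $K_y$ is finite.

We now construct an isoparametric submanifold. By Lemmas 3.1 and 3.2, the map $\psi\mapsto\psi(y)$ has constant rank on $\Phi$. Let $F$ be a small connected neighbourhood of $\varphi$ in its fibre. Since $K_y$ is finite, $T_\psi F=\ker J_\psi(y)$. By the constant rank theorem, the image of the differential,
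$$T=Z_\psi\mathfrak ky\oplus J_\psi(y)\Xi_\psi,$$
is the same for all $\psi\in F$. Also $\dim T^\perp=\dim\nu_y+m(y)$, and $Z_\psi\nu_y\subset T^\perp$.

Choose $a$ as in Eq. (6), and put $M=\{\psi(y+a):\psi\in F\}$. This is a submanifold of $\varphi(y)+T^\perp$ of dimension $m(y)$. Its tangent space lies in $N_\psi\cap T^\perp$, and equals it by dimension. Its normal space in $T^\perp$ is therefore $Z_\psi\nu_y$.

For $b\in\nu_y$, the derivative $\xi'b$ of the normal field $Z_\psi b$ lies in $N_\psi\cap T^\perp$. So this field is parallel. If $\kappa\ne0$ is an eigenvalue of its shape operator, then $\xi(y+a+b/\kappa)=0$ for some $\xi\ne0$, and hence $\delta(y+a+b/\kappa)=0$. Only countably many $\kappa$ satisfy this equation, so the eigenvalues are constant. Thus $M$ is isoparametric.

For $b\in\nu_y$, the point $\varphi(y+b)$ is focal for $M$ exactly when the map
$$\ker J_\varphi(y)\to N_\varphi\cap T^\perp,\qquad \xi\mapsto\xi'b,$$
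is singular. The target is the orthogonal complement of the range of $J_\varphi(y)$ in $N_\varphi$, and the map is nonsingular for $b=a$. A block expansion of $\det J_\varphi(y+b)$ now shows that the determinant of this map is a nonzero constant times $q_y(b)$.

Since $p_y$ divides $q_y$, the submanifold $M$ has $\ell\ge7$ focal hyperplanes through one flat of codimension two. This contradicts (F2). □

Lemma 3.3 is a local statement. The next lemma turns it into a bound on degrees.

**Lemma 3.4** *Let $P=P_w$ be a wall. Let $Y$ be a skew matrix that commutes with $\mathfrak k$ and satisfies $wYw=-Y$. Suppose that $P$ is not invariant under the group $e^{tY}$. Then $P=\operatorname{Re}Q$ for a $K^0$-invariant complex polynomial $Q$ with*
$$Q\circ e^{tY}=e^{i\beta t}Q,\qquad 0<|\beta|\le\|Y\|_2\deg P.$$
*Moreover $\deg P\le6r$, and $\operatorname{Re}(e^{i\theta}Q)$ is a wall for at most six values of $\theta$ modulo $\pi$.*

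*Proof* Write $P=\sum_\beta P^{\beta}$, where $P^\beta\circ e^{tY}=e^{i\beta t}P^\beta$. Each $P^\beta$ is $K^0$-invariant, and $|\beta|\le\|Y\|_2\deg P$. Eq. (8) and $wYw=-Y$ give $P^\beta\circ w=-\overline{P^\beta}$. Hence $\operatorname{Re}P^\beta$ vanishes on $K^0\mathrm{Fix}(w)$, and by degree it is a constant multiple of $P$.

Choose $\beta\ne0$ with $P^\beta\neq0$. Then $P^\beta$ and its conjugate are linearly independent. So $P=\operatorname{Re}Q$ for a real multiple $Q$ of $P^\beta$, and $Q\circ w=-\bar Q$. The greatest common divisor of $Q$ and $\bar Q$ can be taken real, and it divides the irreducible $P$. By their independence it is constant. Factor $Q=\prod_jQ_j^{a_j}$ into powers of distinct irreducible complex polynomials.

We first bound $\sum_j\deg Q_j$. Let $G$ be the connected group with Lie algebra $\mathfrak g=\mathfrak k+\Re Y$. Since $P$ does not divide $\operatorname{Im}Q$, there is $z\in\mathrm{Fix}(w)$ near the wall point with $Q(z)\ne0$. At such a point,
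$$\nabla P(z)^TYz=-\beta\operatorname{Im}Q(z)\ne0,$$
while $\nabla P(z)$ is orthogonal to the hyperplane $\mathfrak kz+\mathrm{Fix}(w)$. Hence $\mathfrak gz+\mathrm{Fix}(w)=\Re^r$, and $G\,\mathrm{Fix}(w)$ has interior points. As $\mathfrak gz$ is $w$-invariant, it also follows that $(\mathfrak gz)^\perp\subset\mathrm{Fix}(w)$.

The polynomial $Q$ is purely imaginary on $\mathrm{Fix}(w)$, so $\arg Q$ is locally constant there. Therefore $\nabla\arg Q(z)\in\mathfrak gz$. By $G$-equivariance, this holds on an open subset of $\Re^r$.

Let $Y_1,\dots,Y_s$ be a basis of $\mathfrak k$. The vectors $Y_1z,\dots,Y_sz,Yz$ are independent, and their inner products with $\nabla\arg Q$ are $0,\dots,0,\beta$. Their Gram determinant $\Gamma(z)$ is a nonzero polynomial of degree at most $2r$. By Cramer's rule,
$$2i\,\Gamma\,\nabla\arg Q=\Gamma\sum_ja_j\left(\frac{\nabla Q_j}{Q_j}-\frac{\nabla\bar Q_j}{\bar Q_j}\right)$$
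is a polynomial vector. Hence $\prod_jQ_j\bar Q_j$ divides $\Gamma$, and

$$\sum_j\deg Q_j\le r. \tag{9}$$

Next we bound the exponents. The compact connected group $\bar G$ multiplies each $Q_j$ by a character. Suppose that this character is trivial. Then $Q_j\circ w=Q_j$ on $G\,\mathrm{Fix}(w)$, and hence everywhere. So $Q_j$ divides $Q\circ w=-\bar Q$, which is false.

The character is therefore nontrivial, and $Q_j$ has a nonzero winding number along some loop in an orbit of $\bar G$. So the complement of the real zero set of $Q_j$ is not simply connected. This zero set must have dimension at least $r-2$.

Suppose that $b\ge1$ values of $\theta$, distinct modulo $\pi$, give walls $\operatorname{Re}(e^{i\theta}Q)$. These are distinct factors of $p$, and each vanishes to order at least $a_j$ at the real zeros of $Q_j$. Lemma 3.3 gives $ba_j\le6$. Thus $b\le6$ and $a_j\le6$, and Eq. (9) gives $\deg P\le6r$. □

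**Theorem 3.1** *Let $f$ be real analytic of grade $r$, and suppose that Eq. (5) holds. Then, for every $x\in\Re^n$, the Hessian $H(x)$ has at most $(7r)^{r^2+r+1}$ distinct eigenvalues.*

*Proof* The number of distinct eigenvalues of a symmetric matrix is lower semicontinuous. For $x\in\Omega$, the subspace $V(x)$ is invariant under $H(x)$ and contributes at most $r$ eigenvalues. By Lemma 3.2(ii), it remains to count the points of $\mathcal D$ on the line $u+tv$, for a dense set of normal pairs. A possible zero eigenvalue of $A$ adds one to the count.

Let $s=\dim K\le r-1$. At most $s$ points of the line have an infinite stabilizer. Indeed, some $s\times s$ minor of $X\mapsto X(u+tv)$, $X\in\mathfrak k$, is a nonzero polynomial in $t$ of degree at most $s$.

The normal pairs form a manifold of dimension $2r-s$. Consider those whose line contains a point $y\in\mathcal D$ that has a finite stabilizer and is not a wall point. They are parametrized by $y$, $v\in\nu_y$ and $t$, so they lie in a semialgebraic set of dimension at most $(r-2)+(r-s)+1$. We exclude these pairs. Only wall points remain to be counted.

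Let $\mathfrak n$ be the normalizer of $\mathfrak k$ among the skew matrices, and write $\mathfrak n=\mathfrak k\oplus\mathfrak c$ orthogonally. Then $[\mathfrak c,\mathfrak k]\subset\mathfrak k\cap\mathfrak k^\perp=0$. Let $\mathcal I$ be the set of symmetric involutions that normalize $\mathfrak k$. It lies in a space of dimension $\mu=r(r+1)/2$.

If $w,w'\in\mathcal I$ and $\|w-w'\|_F\le1/2$, then $Y=\frac12\log(w'w)$ satisfies

$$wYw=-Y,\qquad w'=e^Ywe^{-Y},\qquad\|Y\|_F\le\|w-w'\|_F,\qquad Y\in\mathfrak n. \tag{10}$$

For the last property, note that the eigenvalues of $2\,\mathrm{ad}\,Y$ have modulus less than $\pi$. So $\mathrm{ad}\,Y$ is a polynomial in $e^{2\,\mathrm{ad}\,Y}$, which preserves $\mathfrak k$.

Call a wall *fixed* if it is invariant under $e^Y$ for all $Y\in\mathfrak n$, and *movable* otherwise.

*Fixed walls.* The set
$$\{(w',t)\in\mathcal I\times\Re:\ w'(u+tv)=u+tv\}$$
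is defined by equations of degree at most two. By (F3) it has at most $2\cdot3^\mu$ components. Take a wall point $u+t_0v$ whose wall $P_w$ is fixed, and consider the component of $(w,t_0)$. By Eq. (10), every $w'$ on this component is conjugate to $w$ under the group generated by $\exp\mathfrak n$. So $P_w$ vanishes on $\mathrm{Fix}(w')$, and $P_w(u+tv)=0$ on the component. Since $P_w(u)\ne0$, this forces $t=t_0$ there. Hence there are at most $2\cdot3^\mu$ such wall points.

*Movable walls.* Conjugation by $w$ preserves $\mathfrak k$ and $\mathfrak c$. If $Y\in\mathfrak c$ commutes with $w$, then $e^{tY}$ preserves $K^0\mathrm{Fix}(w)$, and hence $P_w$. A movable wall is therefore moved by some $Y\in\mathfrak c$ with $wYw=-Y$. By Lemma 3.4, it has degree at most $6r$.

We claim that distinct movable walls $P_w$, $P_{w'}$ satisfy $\|w-w'\|_F\ge1/(24r)$. Suppose not, and split the matrix in Eq. (10) as $Y=Y_{\mathfrak k}+Y_{\mathfrak c}$. Then
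$$K^0\mathrm{Fix}(w')=e^{Y_{\mathfrak c}}K^0\mathrm{Fix}(w),$$
so $Y_{\mathfrak c}$ moves $P_w$. Lemma 3.4 gives $P_w=\operatorname{Re}Q$ with $0<|\beta|\le 6r/(24r)=1/4$. The element $w'w=e^{2Y}$ of $K$ permutes the walls and multiplies $Q$ by $e^{2i\beta}$. Thus $\operatorname{Re}(e^{2ij\beta}Q)$ is a wall for $j=0,\dots,6$. These seven angles are distinct modulo $\pi$, contrary to Lemma 3.4.

All the involutions have Frobenius norm $\sqrt r$. By comparing volumes, there are at most $(1+48r^{3/2})^\mu$ movable walls. Each meets the line in at most $6r$ points.

Altogether, the number of distinct eigenvalues is at most
$$r+1+(r-1)+2\cdot3^\mu+6r(1+48r^{3/2})^\mu\le 7r\,(49r^2)^\mu=(7r)^{r^2+r+1}. \qquad □$$

## 4 Classification and examples

### 4.1 The case of a finite group

We need the structure theory of compact isoparametric submanifolds, due to Münzner [13], Terng [16] and Thorbergsson [17]; see also [1]. After a translation, there is an orthogonal decomposition $\Re^n=E_0\oplus E_1\oplus\dots\oplus E_s$. The submanifold is the product of a point of $E_0$ and irreducible factors in $E_1,\dots,E_s$. The parallel manifolds of the factor in $E_j$ are the level sets of a map $F_j$ of one of three kinds, where $r_j$ is the codimension of the factor in $E_j$.

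(a) $r_j=1$ and $F_j(x)=\|x\|^2$.

(b) $r_j=2$ and $F_j(x)=(\|x\|^2,C(x))$, where $C$ is a Cartan–Münzner polynomial of degree $\ell\in\{3,4,6\}$. This means that $C$ is homogeneous, $\|\nabla C\|^2=\ell^2\|x\|^{2\ell-2}$, and the Laplacian of $C$ is a multiple of $\|x\|^{\ell-2}$.

(c) $r_j\ge3$, and $F_j$ lists the basic invariants of the isotropy representation of an irreducible symmetric space of rank $r_j$. An example is the characteristic polynomial on traceless symmetric matrices of order $r_j+1$.

Moreover, each shape operator has at most as many distinct eigenvalues as there are mirrors in (F2).

**Theorem 4.1** *Let $f$ be real analytic of grade $r$, and suppose that Eq. (5) holds. Assume that $K$ is finite, which is always true if $r\le3$. Then, after a translation, there is a decomposition as above such that*

$$f(x)=\tilde h\big(x^{(0)},F_1(x^{(1)}),\dots,F_s(x^{(s)})\big),\qquad \dim E_0+\sum_jr_j=r, \tag{11}$$

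*for some function $\tilde h$, where $x^{(j)}$ is the component of $x$ in $E_j$. Conversely, every analytic function of this form has grade at most $\dim E_0+\sum_j r_j$.*

*The Hessian has at most $r+\frac{15}8r^2$ distinct eigenvalues. For $r=1,2,3$ it has at most $2,8,12$, respectively, and these three bounds are attained.*

*Proof* Suppose that $r\le3$ and $0\ne X\in\mathfrak k$. Then $\nabla h(u)\perp Xu$ for all $u$. For $r=2$, all lines through the origin are then invariant for $h$. For $r=3$, so are all planes through the axis of $X$. In both cases $\delta\equiv0$, which is false. For $r=1$ there is no such $X$. So $K$ is finite when $r\le 3$.

Now let $K$ be finite and $u$ regular. The set $\Phi$ is compact by Eq. (5), and $\psi\mapsto\psi(u)$ is injective on it. By Lemma 3.1, $M=\{\psi(u):\psi\in\Phi\}$ is a compact connected submanifold with tangent spaces $N_\psi$. The normal fields $Z_\psi v$ are parallel, and their shape operators $-A$ have constant eigenvalues by Lemma 3.2. So $M$ is isoparametric of codimension $r$. On its parallel manifold $\{\psi(u+v):\psi\in\Phi\}$, the function $f$ equals $h(u+v)$. This is Eq. (11).

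Conversely, let $f$ be constant on the parallel manifolds of a compact isoparametric submanifold. The nearby parallel manifolds have the same affine normal spaces, and $g$ is normal to them. By analyticity these normal spaces are invariant flats, and they cover $\Re^n$.

By Lemma 3.2(ii), $H$ has at most $r$ more distinct eigenvalues than there are mirrors. An irreducible crystallographic group of rank $\ell$ has at most $15\ell^2/8$ mirrors, with equality for $E_8$, and the bound extends to products. In ranks at most $1,2,3$ the maxima are $1,6,9$, attained by $A_1,G_2,B_3$.

For sharpness, take a compact simple Lie algebra of rank $r$ and of one of these types. Let $F$ list the basic invariants of its adjoint representation, and let $u$ be a point of a Cartan subalgebra that lies on no mirror. For $f=\tilde h\circ F$, with restriction $h$ to the Cartan subalgebra, the eigenvalues of $H(u)$ are those of $\nabla^2h(u)$ and the numbers $\alpha(\nabla h(u))/\alpha(u)$ for the positive roots $\alpha$.

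The restriction of $F$ is a local diffeomorphism at $u$. So a quadratic $\tilde h$ can give any values of $\nabla h(u)$ and $\nabla^2h(u)$. For generic values, all the eigenvalues are distinct and the Krylov space of $\nabla^2h(u)$ and $\nabla h(u)$ has dimension $r$, so the grade is $r$. Adding $\|F-F(u)\|^4$ ensures Eq. (5) and does not change $g(u)$ or $H(u)$. □

The same construction with type $B_r$ shows that no bound in Theorem 3.1 can be smaller than $r^2+r$.

### 4.2 Examples

**Symmetry is not the only cause of a small subspace.** If an isometry preserves $f$ and fixes $x_1$, then its fixed flat contains $S(x_1)$. The following example, built on the polynomials of Ferus, Karcher and Münzner [19], is not explained in this way.

Let $\ell=8j$ and $n=16^j$ with $j\ge2$. There are symmetric $n\times n$ matrices $C_1,\dots,C_\ell$ that satisfy $C_aC_b+C_bC_a=2\delta_{ab}I$ and generate the full matrix algebra. Put $c_a(x)=x^TC_ax$ and
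$$f(x)=\tfrac12\|x\|^2+\|x\|^4+\sum_ac_a(x)^2 .$$
Write $\sum_a c_a(x)C_a=\|c(x)\|R$, where $R=\sum_a\rho_aC_a$ and $\|\rho\|=1$. Then $R^2=I$ and $\|c(x)\|\le\|x\|^2$, from which $H\succeq I$ follows. The identity $C_aR+RC_a=2\rho_aI$ shows that $c(y)$ is parallel to $\rho$ for all $y\in\mathrm{Span}\{x,Rx\}$. So this plane is invariant, and the grade is at most two.

Any symmetry $U$ of $f$ is orthogonal. Conjugation by $U$ commutes with the operator
$$B\mapsto\sum_a\big[\mathrm{tr}(C_aB)C_a+2C_aBC_a\big],$$
which is a contraction of the fourth derivative of $\sum_a c_a^2$. This operator has the eigenvalue $n+4-2\ell>2\ell$ on $\mathrm{Span}\{C_a\}$, and norm at most $2\ell$ on the orthogonal complement. So $U$ normalizes the span, and is determined up to sign by an element of $O(\ell)$.

If $U\ne\pm I$, then some $UC_aU^T-C_a$ is nonzero, and hence invertible. This gives $\mathrm{Fix}(U)\cap C_a\mathrm{Fix}(U)=0$, so $\dim\mathrm{Fix}(U)\le n/2$. Since $\ell(\ell-1)/2<n/2$, almost every starting point is fixed by no nontrivial symmetry.

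**Infinite groups occur from grade four on.** For $x,y\in\Re^N$, $N\ge3$, consider the strongly convex function
$$f=\|x\|^2+2\|y\|^2+(x^Ty)^2+(\|x\|^2+\|y\|^2)^2 .$$
An invariant flat contains the minimizer $0$, so it is preserved by the linear and cubic parts of $g$ separately. For generic $(x,y)$, it follows that $S(x,y)$ is spanned by $(x,0),(y,0),(0,x),(0,y)$. Thus $r=4$. The set $\Phi$ contains all maps $U\mapsto ZU$, where $U\in\Re^{2\times2}$ and $Z\in\Re^{N\times2}$ has orthonormal columns. Hence $K\supset O(2)$.

**Analyticity is needed.** For small $\varepsilon>0$, let $B$ be the smooth convex body with support function
$$\|\theta\|+\varepsilon\,\theta_n\sum_{i<n}i\theta_i^2/\|\theta\|^2 .$$
The perturbation is odd, so $B$ has constant width, and every normal line is normal at both ends. Let $f(x)=b(\operatorname{dist}(x,B))$, where $b$ is convex and $C^\infty$, vanishes on $(-\infty,0]$, and is positive elsewhere. Then $f$ is convex and $C^\infty$, with bounded level sets. The normal lines are invariant, so $d\le1$ everywhere. Yet at distance $t>0$ along the outer normal $e_n$, the Hessian has the $n-1$ distinct eigenvalues $b'(t)/(t+1+2\varepsilon i)$.

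**A single starting point says little.** The test problem *arwhead*,
$$f=\sum_{i<n}\big[(x_i^2+x_n^2)^2-4x_i+3\big],$$
is solved in [18] in six iterations with $n=5000$. Its standard starting point $(1,\dots,1)$ lies in the invariant plane $x_1=\dots=x_{n-1}$. However, where $x_n=0$ the Hessian is diagonal with entries $12x_i^2$ and $4\sum_{i<n}x_i^2$, which are generically distinct. By Theorem 3.1, the dimension reachable from almost every starting point tends to infinity with $n$.

## 5 Conclusions

For an analytic objective, the gradient subspace has bounded dimension in all runs from a set of positive measure exactly when the objective is a spectral function of that order. If there is also a nonempty bounded level set, the classical link with the spectrum survives in one direction: a small subspace forces few distinct Hessian eigenvalues at every point. A single Hessian with many distinct eigenvalues therefore shows that the subspace can become large from almost every start.

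These results concern the limiting dimension when inexact steps are allowed. They do not exclude that a particular deterministic implementation, or a run stopped at a tolerance, stays in a smaller subspace.

The bound in Theorem 3.1 is probably far from sharp. We do not know whether the order $r^2$, proved here for finite $K$, holds in general. An explicit list of the functions with infinite $K$ also remains to be found.
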